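\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\wstar}{\mathbf{w}^{\ast}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathrm{sign}}
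\newcommand{\poly}{\mathrm{poly}}
\newcommand{\im}{\mathrm{i}}

\title{A Near-optimal Adaptivity Lower Bound for Learning\\ Margin Halfspaces with Massart Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many rounds of statistical queries are needed to learn $\gamma$-margin halfspaces with Massart noise when the distribution of the unlabeled examples is known. Under random classification noise, one round suffices. Diakonikolas and Zarifis showed that Massart noise of rate $\eta$ can be handled with the same $\widetilde O(1/(\gamma^2\eps^2))$ samples as random noise, by a long sequence of adaptively reweighted losses. Our main result is that this adaptivity cannot be removed. For every constant $\eta>0$, any algorithm with polynomially many queries of inverse-polynomial tolerance needs $\Omega(\log(1/\gamma)/\log\log(1/\gamma))$ rounds, even to reach error $0.49$. With any fixed number of rounds, reaching error $\eta+\gamma$ has query complexity $\exp(\gamma^{-\Omega(1)})$. We complement these bounds with an efficient proper learner that uses $O(\log(1/\gamma))$ rounds for constant $\eta$ and $\eps$. For $\gamma\le\eta\le1/\log(1/\gamma)$, our bounds match at $\Theta(\log(1/\gamma)/\log(1/\eta))$ rounds.
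\end{abstract}

\section{Introduction}

This work asks whether Massart noise~\cite{MN06} makes margin halfspaces harder to learn than Random Classification Noise (RCN) does. The resource we measure is adaptivity. We begin with the learning problem.

\begin{definition}[Margin Halfspaces with Massart Noise]
Let $\gamma\in(0,1)$ and $\eta\in[0,1/2)$. A distribution $D$ on $\Sp\times\{\pm1\}$ is a \emph{$(\gamma,\eta)$-instance} if there is a unit vector $\wstar$ such that, almost surely,
\[
|\wstar\cdot\x|\ge\gamma\qquad\text{and}\qquad \pr[y\ne\sign(\wstar\cdot\x)\mid\x]\le\eta\;.
\]
RCN is the case in which the second inequality is always an equality.
\end{definition}

The standard goal for efficient algorithms is 0-1 error $\eta+\eps$. Improving on~\cite{DGT19,CKMY20}, Diakonikolas and Zarifis~\cite{DZ24} reached it with $\widetilde O(1/(\gamma^2\eps^2))$ samples, as did the independent work~\cite{CKST24}. This equals the bound known for RCN~\cite{DDKWZ23}.

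The algorithms for the two noise models nevertheless use the labels very differently. Under RCN it is enough to estimate the single vector $\E[y\x]$, after which only unlabeled data is needed (Fact~\ref{fct:rcn}). The learner of~\cite{DZ24} goes through $\Theta(1/(\gamma^2\eps^2))$ convex losses. The labels enter the $s$-th loss through the vector
\begin{equation}\label{eq:dz}
\E\left[\frac{y\,\x}{\max(|\w^s\cdot\x|,\gamma/2)}\right],
\end{equation}
and $\w^s$ depends on all earlier steps. Their cutting-plane variant uses $\widetilde O(1/\gamma^2)$ such vectors, and the improper learner of~\cite{DGT19} has $\widetilde O(1/(\gamma\eps))$ stages. When the labels are private or distributed, each stage is another round of communication with their owners.

One might hope to replace the whole sequence by one large batch of statistics, for instance by using a kernel. We formalize this in the Statistical Query (SQ) model~\cite{Kea98}, giving away for free everything that does not involve the labels.

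\begin{definition}[$(r,Q)$-Learner]\label{def:learner}
An \emph{$(r,Q)$-learner} is a randomized algorithm, with unbounded computation, that is given $\gamma$, $\eta$ and the marginal $D_\x$ exactly. A \emph{query} is a map $\phi$ from $\Sp$ to the unit ball of a real Hilbert space. A \emph{valid oracle} answers it with any vector within distance $1/Q$ of $\E_D[y\,\phi(\x)]$. The learner asks at most $Q$ queries in $r$ rounds, and the queries of a round may depend on the answers of earlier rounds. It then outputs $h:\Sp\to[-1,1]$, whose error is $\err_D(h)=(1-\E_D[y\,h(\x)])/2$. We call $Q$ the \emph{budget}.
\end{definition}

For Boolean $h$ this is the 0-1 error, and fractional values represent randomized predictions. Every ordinary SQ has the form $\phi_0(\x)+y\phi_1(\x)$, so the definition covers all $r$-round SQ algorithms. In particular, \eqref{eq:dz} is one query up to scaling. One query also determines a LeakyReLU, logistic or square loss with arbitrary bounded weights and features. We are led to the following question:
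\begin{center}
\emph{How many rounds does a learner with polynomial budget need\\ in order to learn $\gamma$-margin halfspaces with Massart noise?}
\end{center}
To our knowledge, the literature leaves open every answer between one and $\widetilde O(1/\gamma)$, even for constant $\eta$ and $\eps$. \emph{We show that the answer is $\log(1/\gamma)$, up to a $\log\log(1/\gamma)$ factor.}

\subsection{Our Results and Techniques}

Our main result says that with too few rounds one can do essentially no better than guessing.

\begin{theorem}[Main Result]\label{thm:main}
There is a universal constant $C$ with the following property. Let $a\ge1$, $r\in\Z_+$ and $0<\delta\le\eta<1/2$, and suppose that
\[
\log(1/\gamma)\ \ge\ C\,a^4\,r\log(r/\delta)\;.
\]
Then there is a distribution $D_\x$ on $\Sp$, with $d\le1/\gamma^2$, such that for every $(r,\gamma^{-a})$-learner there are a $(\gamma,\eta)$-instance $D$ with marginal $D_\x$ and a valid oracle for which $\err_D(h)\ge1/2-\delta$ with probability at least $1-\gamma$.
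\end{theorem}

For example, with $1\%$ Massart noise and budget $\poly(d,1/\gamma)$, error below $49\%$ requires $\Omega(\log(1/\gamma)/\log\log(1/\gamma))$ rounds. Under RCN of any rate, one round gives error $\eta+\eps$. When the number of rounds is fixed and $\eps$ is polynomially small, the separation becomes exponential.

\begin{theorem}[Fixed Number of Rounds]\label{thm:exp}
For every $r\in\Z_+$ there is $c_r>0$ such that the following holds for every $\eta\in(0,1/2)$ and all sufficiently small $\gamma$. For every $(r,\exp(\gamma^{-c_r}))$-learner there are a $(\gamma,\eta)$-instance with $d\le1/\gamma^2$ and a valid oracle for which $\err_D(h)>\eta+\gamma$ with probability at least $1-\gamma$.
\end{theorem}

Theorem~\ref{thm:main} is nearly tight, because the sequence of losses in~\cite{DZ24} can be made exponentially shorter as a function of $1/\gamma$.

\begin{theorem}[Upper Bound]\label{thm:alg}
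Let $\eps>0$ and $\eta+\eps<1/2$. There is an $(r,\poly(1/\gamma,1/\eps))$-learner with
\[
r=O\left(\frac{\log(1/(\gamma\eps))}{\eps\,\log\big(1+\eps(1-2\eta)^2/(\eta+\gamma)\big)}\right)
\]
that, on every $(\gamma,\eta)$-instance, outputs a halfspace of error at most $\eta+\eps$ with probability at least $9/10$. It runs in time $\poly(d,1/\gamma,1/\eps)$ and accesses $D_\x$ only through unlabeled samples. For fixed $\eta\in(0,1/2)$, its queries can be replaced by averages over $\widetilde O(1/(\gamma^2\eps^2))$ labeled samples in total.
\end{theorem}

Thus the number of labels used in~\cite{DZ24} is retained, at the price of polynomially many unlabeled samples. For constant $\eta$ and $\eps$, Theorems~\ref{thm:main} and~\ref{thm:alg} differ by a $\log\log(1/\gamma)$ factor. For $\gamma\le\eta\le1/\log(1/\gamma)$ they match: taking $\delta=\eta$ and $\eps=1/20$, the number of rounds needed for error $1/10$ is
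\[
\Theta\left(\frac{\log(1/\gamma)}{\log(1/\eta)}\right)
\]
for every sufficiently large fixed polynomial budget.

The lower bound also applies to locally private protocols, which work with actual samples. We consider protocols in which each user holds one example and sends one $O(1)$-differentially private message.

\begin{corollary}[Local Privacy]\label{cor:ldp}
Fix $\eta\in(0,1/2)$. A protocol with $\poly(d,1/\gamma)$ users that reaches error $0.49$ with probability $2/3$ on all $(\gamma,\eta)$-instances needs $\Omega(\log(1/\gamma)/\log\log(1/\gamma))$ rounds, even if $D_\x$ is public.
\end{corollary}

Without noise, Daniely and Feldman~\cite{DanF19} solve the same task with no interaction.

\paragraph{Brief Overview of Techniques}
The usual route to an SQ lower bound is to make the labels uncorrelated with every query. This is impossible here, since $\E[y\,\wstar\cdot\x]\ge(1-2\eta)\gamma$. Nor can we hide anything in the marginal, as~\cite{DagF20} do. Every round will reveal something, so we must control what it reveals.

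Our building block is a \emph{lock}: a function $F$ on the Boolean cube with values in $\{-1,0,1\}$. Where $F$ is nonzero, it is the sign of a low-degree polynomial, and a second low-degree polynomial vanishes exactly on that set. At the same time, $F$ is uniformly close to a function $M$ that has only high-degree monomials. The basic example is parity restricted to the middle layers of the cube.

We evaluate $r+1$ locks on separate blocks of the input, each encoded with its own secret key. The target outputs the last nonzero value before the first zero. This is a halfspace whose margin shrinks by a fixed factor per lock. The Massart adversary then adjusts the noise rates so that, in $\E[y\mid\x]$, the output value $F$ is replaced by $M$. This is the step that RCN does not allow. Afterwards, no query sees the $(j+1)$-st key unless it already depends on the $j$-th, so the learner gains one key per round. If the locks rarely vanish, almost all labels come from the last lock, which the learner never opens.

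For a tight bound, a lock must have vanishing probability and approximation error $2^{-\ell}$ while costing only a factor $2^{O(\ell)}$ in the margin. We achieve this by an amplification that reduces both errors at once (Lemma~\ref{lem:strong}).

For the upper bound, we replace the fixed clipping level $\gamma/2$ in~\eqref{eq:dz} by a level derived from a running estimate $m(\x)$ of $|\wstar\cdot\x|$. We measure progress by a logarithmic potential in $m$, whose range is only $O(\log(1/(\gamma\eps)))$.

Several ingredients come from earlier work. Keys that unlock a later problem appear in the masked parities of~\cite{KLNRS11}. Representing parity on the middle layers by a low-degree polynomial goes back to~\cite{ABFR94}, and was used for hardness of learning halfspaces in~\cite{Dan16}. The encoding of a block is Sherstov's pattern matrix~\cite{She11}. Appendix~\ref{app:related} has further comparisons.

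\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\beta=1-2\eta$ and $\sign(0)=1$. Logarithms are natural unless a base is shown. For $\bb\in\{\pm1\}^K$, let $|\bb|$ be the number of entries equal to $-1$, so that $2|\bb|=K-\sum_ib_i$. We identify a function on the cube with its multilinear expansion $p=\sum_S\widehat p(S)\,b_S$, where $b_S=\prod_{i\in S}b_i$. The \emph{weight} of $p$ is $\sum_S|\widehat p(S)|$. It is subadditive, submultiplicative, and at least $\|p\|_\infty$. We call $p$ \emph{$k$-high} if $\widehat p(S)=0$ whenever $|S|<k$. We write $\err_D(\w)$ for the error of $\sign(\w\cdot\x)$.

\section{Our Construction and its Analysis: Proofs of Theorems~\ref{thm:main} and~\ref{thm:exp}}

We first show how to turn any lock into a hard instance, and then we construct locks.

\begin{definition}[Lock]\label{def:lock}
Let $t,R,k\in\Z_+$ and $c,\mu>0$. A function $F:\{\pm1\}^K\to\{-1,0,1\}$ is a \emph{$(t,R,k,c,\mu)$-lock} if:
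\begin{enumerate}
\item[(i)] There are polynomials $p,q$ with integer coefficients, degree at most $t$ and weight at most $R$, such that $Fp\ge1$ and $q=0$ wherever $F\ne0$, while $q\ge1$ wherever $F=0$.
\item[(ii)] There is a $k$-high function $M$ with $\|F-M\|_\infty\le c$.
\item[(iii)] $\pr[F(\bb)\ne0]\ge\mu$ for uniformly random $\bb$.
\end{enumerate}
\end{definition}

Both lower bounds follow from the next statement.

\begin{theorem}[From Locks to Hard Instances]\label{thm:chain}
Suppose there is a $(t,R,k,c,\mu)$-lock with $c\le\eta/2$. Let $r,N\in\Z_+$, $L=r+1$, $Q\ge1$ and $\gamma\le N^{-t}(2R^2)^{-(L+1)}$. There is a distribution $D_\x$ on $\Sp$, with $d\le1/\gamma^2$, such that for every $(r,Q)$-learner there are a $(\gamma,\eta)$-instance with marginal $D_\x$ and a valid oracle for which, with probability at least $1-8L^2Q^3N^{-k}$,
\[
\err_D(h)\ \ge\ \eta+\frac{\beta\mu^L}{2}-2c-\frac1{2Q}\;.
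\]
\end{theorem}

A \emph{block} is a uniformly random pair $(\alpha,\sigma)\in[N]^K\times\{\pm1\}^K$. A \emph{key} is a table $\theta:[K]\times[N]\to\{\pm1\}$. It decodes the block to the string $\bb$ with $b_i=\sigma_i\,\theta(i,\alpha_i)$. For every fixed key, $\bb$ is uniform. The following form of the pattern matrix bound~\cite{She11} says that a high function of $\bb$ is invisible without the key. Its short proof is in Appendix~\ref{app:omitted}.

\begin{lemma}\label{lem:hide}
Let $M$ be $k$-high with $\|M\|_\infty\le2$, and let $\phi(\alpha,\sigma)$ take values in the unit ball of a Hilbert space. For a uniformly random key, $\E_\theta\big\|\E_{\alpha,\sigma}[M(\bb)\,\phi]\big\|^2\le4N^{-k}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Take $L$ independent blocks, which we denote jointly by $(\alpha,\sigma)$, and keys $\theta=(\theta_1,\dots,\theta_L)$. Let $F_j,M_j,p_j,q_j$ be the values of $F,M,p,q$ on the $j$-th decoded block. By convention, $F_0=M_0=p_0=q_{L+1}=1$ and $F_{L+1}=0$. Define
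\[
J=\min\{j\ge0:F_{j+1}=0\}\qquad\text{and}\qquad f=F_J\in\{\pm1\}\;.
\]
We first realize $f$ as a margin halfspace.

\begin{claim}\label{clm:margin}
There is a map $(\alpha,\sigma)\mapsto\x\in\Sp$, with $d\le1/\gamma^2$ and not depending on $\theta$, such that for every $\theta$ some unit vector $\wstar$ satisfies $f\,(\wstar\cdot\x)\ge\gamma$ everywhere.
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:margin}]
Let $\Lambda=2R^2$, and consider the following polynomial in the $LK$ decoded bits:
\[
z=\sum_{j=0}^L\Lambda^{L-j}\,p_j\,q_{j+1}\;.
\]
The terms with $j<J$ vanish, because $q_{j+1}=0$. The term $j=J$ has sign $f$ and magnitude at least $\Lambda^{L-J}$. The later terms have total magnitude less than $R^2\Lambda^{L-J}/(\Lambda-1)\le\Lambda^{L-J}$. Hence $fz>0$, and so $fz\ge1$ by integrality. The polynomial $z$ has degree at most $2t$ and weight $Z\le2R^2\Lambda^L=\Lambda^{L+1}$. Its coefficients are integers, so it has at most $Z$ monomials.

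We use one coordinate for each pair $(S,\ba)$ with $S\subseteq[L]\times[K]$, $\widehat z(S)\ne0$ and $\ba\in[N]^S$. Then $d\le ZN^{2t}\le1/\gamma^2$. Set
\[
x_{S,\ba}=\sqrt{\frac{|\widehat z(S)|}{Z}}\;\sigma_S\,\mathbf 1\{\alpha|_S=\ba\}\;,\qquad
w_{S,\ba}=\sign(\widehat z(S))\sqrt{\frac{|\widehat z(S)|}{Z}}\prod_{(j,i)\in S}\theta_j(i,a_{j,i})\;.
\]
We have $\|\x\|_2=1$, $\|\w\|_2\le N^t$ and $\w\cdot\x=z/Z$. Therefore $\wstar=\w/\|\w\|_2$ satisfies $f\,(\wstar\cdot\x)\ge1/(ZN^t)\ge\gamma$.
\end{proof}

Let $D_\x$ be the law of $\x$. We next define the labels. For $0\le j\le L$, let
\[
U_j=\mathbf 1\{F_i\ne0\text{ for all }1\le i<j,\text{ and }F_{j+1}=0\}\;,\qquad v_j=U_jM_j\;,\qquad v=\sum_{j=0}^Lv_j\;.
\]
Two features of this definition drive the proof. First, $U_j$ involves neither the $j$-th block nor the $j$-th key. Second, $v_j$ involves no key with index larger than $j+1$.

\begin{claim}\label{clm:noise}
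Let $\beta'=\beta/(1-2c)$. Then $\beta\le\beta'vf\le1$ everywhere, and $\beta'\E|v-v_L|\le\beta(1-\mu^L)+4c$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:noise}]
We have $U_J=1$, and $U_j=0$ unless $j\in\{J,J+1\}$. Since $F_J=f$ and $F_{J+1}=0$, property (ii) gives $|v-f|\le2c$. Hence $\beta\le\beta'vf\le\beta'(1+2c)$, and the last quantity is at most $1$ because $c\le\eta/2$.

If $J=L$, which has probability at least $\mu^L$, then $v-v_L=0$. Otherwise $|v-v_L|\le1+2c$. The second assertion follows from $\beta'(1+2c)=\beta+4c\beta'\le\beta+4c$.
\end{proof}

Draw $y\in\{\pm1\}$ with $\E[y\mid\alpha,\sigma]=\beta'v$, and let $D_\theta$ be the law of $(\x,y)$. By the two claims, $f=\sign(\wstar\cdot\x)$ and $\E[yf\mid\x]\ge\beta$. So every $D_\theta$ is a $(\gamma,\eta)$-instance with marginal $D_\x$.

It remains to analyze the learner. Fix its random coins and choose the keys independently and uniformly. Consider the \emph{ideal execution}, in which a query $\phi$ of round $s$ receives the answer
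\[
\beta'\,\E\big[(v_0+\dots+v_{s-1})\,\phi(\x)\big]\;.
\]
(If the learner is undefined on some sequence of answers, extend it arbitrarily.) We regard the hypothesis $h$ as one more query, asked in round $r+1=L$. Given $\phi$, the ideal answer in round $s$ depends only on $\theta_1,\dots,\theta_s$. By induction, the queries of round $s$ depend only on $\theta_1,\dots,\theta_{s-1}$.

For a query $\phi$ of round $s$, the true value minus the ideal answer is $\beta'\sum_{j=s}^L\E[M_jU_j\phi]$. Fix $j\ge s$ and condition on all keys except $\theta_j$. Then $U_j\phi$ is a fixed function of norm at most $1$, and so is its average over the blocks other than the $j$-th. Lemma~\ref{lem:hide} gives
\[
\E_\theta\big\|\E[M_jU_j\phi]\big\|^2\le4N^{-k}\;.
\]
By Cauchy--Schwarz and Markov's inequality, the ideal answer is off by more than $1/Q$ with probability at most $4L^2Q^2N^{-k}$. There are at most $Q+1\le2Q$ queries, including $h$. So all ideal answers are valid, except with probability $8L^2Q^3N^{-k}$.

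Averaging over the coins, we can fix $\theta$ so that the same bound holds over the coins alone. Let the oracle return the ideal answer whenever it is valid, and the exact value otherwise. Outside the exceptional event, the real and ideal executions coincide, and Claim~\ref{clm:noise} gives
\[
\E[y\,h(\x)]\le\beta'\,\E[(v-v_L)\,h(\x)]+\frac1Q\le\beta(1-\mu^L)+4c+\frac1Q\;.
\]
Since $(1-\beta)/2=\eta$, this completes the proof of Theorem~\ref{thm:chain}.
\end{proof}

We now construct locks. The first construction depends only on $|\bb|$. It works for any sign sequence whose Fourier transform is small at low frequencies.

\begin{lemma}[Symmetric Locks]\label{lem:sym}
Let $K$ exceed a sufficiently large universal constant. Let $I\subseteq\{0,\dots,K\}$ be a nonempty interval of integers, let $(s_j)_{j\in I}$ be signs, and put $P(\omega)=\sum_{j\in I}s_je^{-\im j\omega}$. Define $F(\bb)=s_{|\bb|}$ if $|\bb|\in I$, and $F(\bb)=0$ otherwise. Then $F$ is a lock with $\mu=\pr[|\bb|\in I]$ and
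\[
t=2|I|\;,\qquad R=(2K)^t\;,\qquad k=\lceil K^{2/3}\rceil\;,\qquad c=K^{-1/8}\max_{|\omega|\le K^{-1/8}}|P(\omega)|+e^{-\sqrt K}\;.
\]
\end{lemma}

\begin{proof}
Take $q=\prod_{j\in I}(2|\bb|-2j)^2$ and $p=\pm\prod_j(2|\bb|-2j-1)$. The second product is over those $j$ with $j,j+1\in I$ and $s_j\ne s_{j+1}$, and its sign is chosen to agree with $F$ at the left end of $I$. Each linear factor has integer coefficients and weight at most $2K$. This gives (i).

For (ii), let $g_\omega(\bb)=e^{\im\omega|\bb|}$ and $\omega_0=K^{-1/8}$. Fourier inversion gives
\[
F=\frac1{2\pi}\int_{-\pi}^{\pi}P(\omega)\,g_\omega\,d\omega\;.
\]
Split $g_\omega=g_\omega^{<k}+g_\omega^{\ge k}$ according to degree, and define the $k$-high function
\[
M=\mathrm{Re}\;\frac1{2\pi}\int_{\omega_0\le|\omega|\le\pi}P(\omega)\,g_\omega^{\ge k}\,d\omega\;.
\]
From $g_\omega=\prod_i\big(\frac{1+e^{\im\omega}}2+\frac{1-e^{\im\omega}}2b_i\big)$ we get $|\widehat{g_\omega}(S)|\le\cos(\omega/2)^{K-|S|}$. For $\omega_0\le|\omega|\le\pi$ we have $\cos(\omega/2)\le e^{-\omega_0^2/8}$. There are at most $(K+1)^{k-1}$ sets of size less than $k$, and $|P|\le K+1$. Therefore
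\[
\|F-M\|_\infty\le\frac{\omega_0}{\pi}\max_{|\omega|\le\omega_0}|P(\omega)|+(K+1)^k\,e^{-(K-k)\omega_0^2/8}\;.
\]
The last term is $\exp\big(O(K^{2/3}\log K)-\Omega(K^{3/4})\big)$, which is at most $e^{-\sqrt K}$ for large $K$.
\end{proof}

The next lemma is the key step towards Theorem~\ref{thm:main}. It makes both $c$ and $1-\mu$ exponentially small in $\ell$, while $\log R$ grows only linearly and the ratio $k/t$ stays large.

\begin{lemma}[Amplified Locks]\label{lem:strong}
For all $A\ge1$ and $\ell\in\Z_+$ there is a $(t,R,k,2^{-\ell},1-2^{-\ell})$-lock with $k\ge At$ and $t+\log R=O(A^4\ell)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sym} with $I=\{j:|j-K/2|<2\sqrt K\}$ and $s_j=(-1)^j$, and call the resulting parameters $(t_0,R_0,k_0,c_0,\mu_0)$. Then $t_0\le10\sqrt K$, and Chebyshev's inequality gives $\mu_0\ge15/16$. Summing a geometric series, $|P(\omega)|\le1/\cos(\omega/2)\le2$ for $|\omega|\le1$. So we can choose $K=\Theta(A^6)$ such that
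\[
c_0\le1/324\;,\qquad k_0\ge4At_0\;,\qquad t_0+\log R_0=O(A^4)\;.
\]

Take $4\ell$ copies $(F_i,M_i,p_i,q_i)$ of this lock on disjoint sets of variables. Let $F^*$ be the product of the nonzero $F_i$ if more than $2\ell$ of them are nonzero, and let $F^*=0$ otherwise. We verify the three properties for $F^*$, with $t=4\ell t_0$, $R=(3R_0^2)^{4\ell}$ and $k=\ell k_0\ge At$.

For (i), let
\[
p^*=\prod_{i=1}^{4\ell}(p_i+2R_0q_i)\;,\qquad q^*=\sum_{B\subseteq[4\ell],\ |B|=2\ell}\ \prod_{i\in B}q_i\;.
\]
Both have integer coefficients, degree at most $t$ and weight at most $R$. The $i$-th factor of $p^*$ equals $p_i$ when $F_i\ne0$, and is at least $R_0\ge1$ when $F_i=0$. Hence $F^*p^*\ge1$ wherever $F^*\ne0$. The polynomial $q^*$ is zero if fewer than $2\ell$ of the $F_i$ vanish, and is at least $1$ otherwise.

For (ii), write
\[
F^*=\sum_{G\subseteq[4\ell],\ |G|>2\ell}\ \prod_{i\in G}F_i\prod_{i\notin G}(1-F_i^2)\;.
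\]
For $i\in G$, substitute $F_i=M_i+E_i$, where $\|E_i\|_\infty\le c_0$, and expand. We obtain at most $3^{4\ell}$ terms, each of which selects one of $M_i$, $E_i$ and $1-F_i^2$ for every $i$. Let $M^*$ be the sum of the terms with at least $\ell$ factors of type $M_i$. The copies use disjoint variables, so $M^*$ is $(\ell k_0)$-high. Every other term has fewer than $\ell$ factors $M_i$, each bounded by $2$, and more than $\ell$ factors $E_i$. Thus
\[
\|F^*-M^*\|_\infty\le3^{4\ell}\,2^\ell c_0^\ell=(162c_0)^\ell\le2^{-\ell}\;.
\]

For (iii), $\pr[F^*=0]\le\binom{4\ell}{2\ell}16^{-2\ell}\le16^{-\ell}$. This completes the proof of Lemma~\ref{lem:strong}.
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L=r+1$, and use Lemma~\ref{lem:strong} with $A=20a$ and $\ell=\lceil\log_2(4L/\delta)\rceil=O(\log(r/\delta))$. Then $c\le\delta/8\le\eta/2$ and $\mu^L\ge1-\delta/4$. If $C$ is large enough, the assumption on $\gamma$ implies
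\[
2^t\le\gamma^{-1/2}\;,\qquad(2R^2)^{L+1}\le\gamma^{-1/2}\;,\qquad 8L^2\le1/\gamma\;,\qquad\gamma\le\delta\;.
\]
Set $N=\lfloor\gamma^{-1/(2t)}\rfloor$, so that the margin condition of Theorem~\ref{thm:chain} holds. Since $\lfloor u\rfloor\ge\sqrt u$ for $u\ge2$, we have $N^k\ge\gamma^{-k/(4t)}\ge\gamma^{-5a}$. With $Q=\gamma^{-a}$, the exceptional probability is at most $\gamma^{2a-1}\le\gamma$. Outside that event,
\[
\err_D(h)\ge\eta+\frac\beta2\Big(1-\frac\delta4\Big)-\frac\delta4-\frac\gamma2\ge\frac12-\delta\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $L=r+1$ and $n=4L$. Apply Lemma~\ref{lem:sym} to the interval of $2^n$ integers that starts at $j_0=\lfloor K/2\rfloor$, with the Thue--Morse signs. These are defined by
\[
P(\omega)=e^{-\im j_0\omega}\prod_{l=0}^{n-1}\big(1-e^{-\im2^l\omega}\big)\;.
\]
Since $|P(\omega)|\le2^{n^2}|\omega|^n$, the lock has
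\[
t=2^{n+1}\;,\qquad c=O_r(K^{-L/2-1/8})\;,\qquad\mu\ge\frac1{2\sqrt K}\;.
\]
Take $K=\lfloor\gamma^{-1/(3t(L+1))}\rfloor$, $N=2$ and $Q=2^{k/4}$, and let $\gamma\to0$. Then $N^t(2R^2)^{L+1}=O_r(\gamma^{-2/3})$ and $c\to0$, so Theorem~\ref{thm:chain} applies. Since $k\ge K^{2/3}$, we have $Q\ge\exp(\gamma^{-c_r})$ for a suitable $c_r>0$. The exceptional probability is $8L^22^{-k/4}\le\gamma$. Finally, the error exceeds $\eta$ by at least
\[
\frac\beta2(2\sqrt K)^{-L}-2c-\frac1{2Q}=\Omega_{r,\eta}(K^{-L/2})>\gamma\;.\qedhere
\]
\end{proof}

\section{Conclusions and Open Problems}

For margin halfspaces with a known marginal, Massart noise raises the number of rounds of statistical queries from one to roughly $\log(1/\gamma)$. The adaptive reweighting of~\cite{DZ24} can therefore be shortened exponentially but not eliminated. Our lower bounds concern rounds, and they do not constrain algorithms that see the labeled sample directly.

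Two gaps remain. For constant $\eta$, we do not know whether the $\log\log(1/\gamma)$ factor is necessary. It arises because each of our $r+1$ locks may vanish only with probability $O(1/r)$. We also do not know whether the polynomial dependence on $1/\eps$ in the number of rounds of Theorem~\ref{thm:alg} can be made logarithmic.

\begin{thebibliography}{DDKWZ23}
\small
\bibitem[ABFR94]{ABFR94} J.~Aspnes, R.~Beigel, M.~Furst, and S.~Rudich. The expressive power of voting polynomials. \emph{Combinatorica}, 1994.
\bibitem[Bei94]{Bei94} R.~Beigel. Perceptrons, PP, and the polynomial hierarchy. \emph{Computational Complexity}, 1994.
\bibitem[CKMY20]{CKMY20} S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau. Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. \emph{NeurIPS}, 2020.
\bibitem[CKST24]{CKST24} G.~Chandrasekaran, V.~Kontonis, K.~Stavropoulos, and K.~Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. \emph{NeurIPS}, 2024.
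\bibitem[DagF20]{DagF20} Y.~Dagan and V.~Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. \emph{STOC}, 2020.
\bibitem[Dan16]{Dan16} A.~Daniely. Complexity theoretic limitations on learning halfspaces. \emph{STOC}, 2016.
\bibitem[DanF19]{DanF19} A.~Daniely and V.~Feldman. Locally private learning without interaction requires separation. \emph{NeurIPS}, 2019.
\bibitem[DDKWZ23]{DDKWZ23} I.~Diakonikolas, J.~Diakonikolas, D.~M.~Kane, P.~Wang, and N.~Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. \emph{COLT}, 2023.
\bibitem[DGT19]{DGT19} I.~Diakonikolas, T.~Gouleakis, and C.~Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. \emph{NeurIPS}, 2019.
\bibitem[DZ24]{DZ24} I.~Diakonikolas and N.~Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. \emph{NeurIPS}, 2024.
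\bibitem[FLLST16]{FLLST16} D.~J.~Foster, Z.~Li, T.~Lykouris, K.~Sridharan, and \'E.~Tardos. Learning in games: Robustness of fast convergence. \emph{NeurIPS}, 2016.
\bibitem[Kea98]{Kea98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 1998.
\bibitem[KLNRS11]{KLNRS11} S.~P.~Kasiviswanathan, H.~K.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 2011.
\bibitem[MN06]{MN06} P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Annals of Statistics}, 2006.
\bibitem[NJLS09]{NJLS09} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 2009.
\bibitem[She11]{She11} A.~A.~Sherstov. The pattern matrix method. \emph{SIAM Journal on Computing}, 2011.
\bibitem[SXW22]{SXW22} J.~Su, J.~Xu, and D.~Wang. On PAC learning halfspaces in non-interactive local privacy model with public unlabeled data. \emph{ACML}, 2022.
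\end{thebibliography}

\appendix
\section*{Appendix}

\paragraph{Organization}
Appendix~\ref{app:related} compares our results with earlier ones. Appendix~\ref{app:alg} proves Theorem~\ref{thm:alg}. Appendix~\ref{app:omitted} contains the remaining proofs.

\section{Related and Prior Work}\label{app:related}

\subsection{Additional Related Work}

Kasiviswanathan et al.~\cite{KLNRS11} separated one round of SQs from two under a known marginal, using a concept class designed for the purpose. Their labels are noiseless. By Fact~\ref{fct:rcn}, no noiseless construction can do this for margin halfspaces. It is shown in~\cite{DGT19} that minimizing a single convex loss of the form $\E[\varphi(y\,\w\cdot\x)]$ does not weakly learn Massart halfspaces. That result does not cover other features, other uses of the same statistics, or more than one round. Non-interactive private learning of noiseless halfspaces with public unlabeled data is studied for structured marginals in~\cite{SXW22}.

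The geometrically decreasing coefficients in Claim~\ref{clm:margin} are the standard way to write a decision list as a threshold function; see, e.g.,~\cite{Bei94}. Our algorithm combines the inverse-margin weights of~\cite{DZ24,CKST24} with log-barrier regularization, a known tool in online learning; see, e.g.,~\cite{FLLST16}.

\subsection{Comparison with~\cite{DanF19,DagF20}}

These are the closest lower bounds, and both concern a single round with noiseless labels. Daniely and Feldman~\cite{DanF19} introduced algorithms whose label-dependent queries are non-adaptive. They showed that such algorithms learn a class closed under negation with polynomial complexity exactly when it has polynomial margin complexity. Theorem~\ref{thm:main} shows that the positive half of this characterization fails under any constant rate of Massart noise, even if a slowly growing number of rounds is allowed. Dagan and Feldman~\cite{DagF20} proved an exponential lower bound for margin halfspaces when \emph{all} queries are non-adaptive. Their learner does not know the marginal, and their instances take one round in our model.

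\section{Learning Margin Massart Halfspaces in Logarithmically Many Rounds}\label{app:alg}

In this section we prove Theorem~\ref{thm:alg}. Set
\[
\zeta=\frac\eps{20}\;,\qquad\kappa=\zeta\gamma\;,\qquad\nu=\frac{2\eta+\kappa}{2-2\eta+\kappa}\;,\qquad\lambda=\frac{\zeta(1-\nu)^2}{\nu}\;.
\]
Direct calculation gives
\begin{equation}\label{eq:nu}
(1+\nu)\beta=(1-\nu)(1+\kappa)\;,\qquad\frac{\nu}{1+\nu}\le\eta+\zeta\;,\qquad\frac\kappa3\le\nu\le2\eta+\kappa\;,\qquad1-\nu\ge\frac{2\beta}3\;.
\end{equation}
We also set
\[
\Delta_0=-\log(1-\nu\lambda)\;,\quad\Delta_1=\log(1+(1-\zeta)\lambda)\;,\quad\iota=\min(1,\zeta\Delta_1)\;,\quad T=\left\lceil\frac{\log(4/(\kappa\gamma^2))}{\zeta\Delta_1}\right\rceil.
\]

A \emph{state} is a pair $P=(\w,m)$, where $\|\w\|_2\le1$ and $m:\Sp\to[\gamma,2]$ satisfies $m(\x)\ge|\w\cdot\x|+\kappa\gamma$. The states form a convex set. For a state and a label $y$, write
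\[
u^y(\x)=m(\x)+y\,\w\cdot\x\ \in[\kappa\gamma,3]\;.
\]
The target corresponds to the state $P^*=(\wstar,(1+\kappa)|\wstar\cdot\x|)$.

\begin{center}
\fbox{\parbox{5.9in}{
\textbf{Algorithm 1.} For $s=1,\dots,T$:
\begin{enumerate}
\item Consider the concave function
\[
G_s(\w,m)=\E[\log u^++\log u^-]-\tfrac12\|\w\|_2^2+\sum_{i<s}\big(\bc_i\cdot\w-(1-\nu)\E[W_i\,m]\big)\;.
\]
Find a state $P_s=(\w_s,m_s)$ at which the derivative of $G_s$ in the direction $P-P_s$ is at most $\iota$ for every state $P$. This step uses no new labels.
\item Let $W_s(\x)=\lambda\big/\big(\max(u_s^+,u_s^-)-\nu\min(u_s^+,u_s^-)\big)$.
\item With one query, obtain $\bc_s=(1+\nu)\E[W_s(\x)\,y\,\x]+\bxi_s$, where $\bxi_s$ is the error.
\end{enumerate}
In one more round, estimate every $\err_D(\w_s)$ within $\eps/4$ and return the best $\w_s$.
}}
\end{center}

Since $\max(u_s^+,u_s^-)\ge m_s\ge\gamma$, we have $0<W_s\le W_{\max}:=\lambda/((1-\nu)\gamma)$. The following lemma says that every mistake of $\w_s$ lowers the maximum of the objective.

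\begin{lemma}\label{lem:step}
Let $e_s=\err_D(\w_s)$. Then
\[
\sup G_{s+1}\le\sup G_s+\Delta_0(1-e_s)-\Delta_1e_s+\iota+\bxi_s\cdot\w_s+\tfrac12\|\bxi_s\|_2^2\;.
\]
\end{lemma}

\begin{proof}
Fix a state $P=(\w,m)$ and put $\rho^y=u^y/u_s^y$. Expanding $G_s$ around $P_s$ and using Step 1,
\[
G_s(P)\le G_s(P_s)+\iota-\E\Big[\sum_{\pm}(\rho^\pm-1-\log\rho^\pm)\Big]-\tfrac12\|\w-\w_s\|_2^2\;.
\]
Since $\nu u^y-u^{-y}=(1+\nu)\,y\,\w\cdot\x-(1-\nu)m$, we also have
\begin{equation}\label{eq:inc}
G_{s+1}(P)-G_s(P)=\E_D\big[W_s(\nu u^y-u^{-y})\big]+\bxi_s\cdot\w\;.
\end{equation}
For $b<1$ and $\rho>0$, the inequality $\log((1-b)\rho)\le(1-b)\rho-1$ reads
\[
b\rho-(\rho-1-\log\rho)\le-\log(1-b)\;.
\]
Apply it to $\rho^y$ with $b=\nu W_su_s^y\le\nu\lambda/(1-\nu)<1$, and to $\rho^{-y}$ with $b=-W_su_s^{-y}$. Also use $\bxi_s\cdot(\w-\w_s)-\frac12\|\w-\w_s\|_2^2\le\frac12\|\bxi_s\|_2^2$. We get
\[
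G_{s+1}(P)\le G_s(P_s)+\iota-\E_D[\log\Pi]+\bxi_s\cdot\w_s+\tfrac12\|\bxi_s\|_2^2\;,
\]
where $\Pi=(1-\nu W_su_s^y)(1+W_su_s^{-y})$.

Let $\tau=W_s\min(u_s^+,u_s^-)$. By Step 2, $\tau\le W_s\max(u_s^+,u_s^-)=\lambda+\nu\tau\le\lambda/(1-\nu)$. If $\sign(\w_s\cdot\x)=y$, then $u_s^y$ is the maximum, and
\[
\Pi=1-\nu\lambda+\tau\big(1-\nu^2-\nu(\lambda+\nu\tau)\big)\ge1-\nu\lambda=e^{-\Delta_0}\;,
\]
because $\nu(\lambda+\nu\tau)\le\zeta(1-\nu)\le1-\nu^2$. Otherwise $u_s^{-y}$ is the maximum, and
\[
\Pi=1+\lambda-\nu\tau(\lambda+\nu\tau)\ge1+\lambda-\frac{\nu\lambda^2}{(1-\nu)^2}=e^{\Delta_1}\;.
\]
Taking the supremum over $P$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
At $P^*$, the Massart condition and~\eqref{eq:nu} give
\[
\E[\nu u^y-u^{-y}\mid\x]\ge\big((1+\nu)\beta-(1-\nu)(1+\kappa)\big)|\wstar\cdot\x|=0\;,
\]
and we have $u^+u^-\ge2\kappa\gamma^2$. By~\eqref{eq:inc}, $G_{T+1}(P^*)\ge\log(2\kappa\gamma^2)-\frac12+\sum_s\bxi_s\cdot\wstar$. On the other hand, $\sup G_1\le\log4$. Summing Lemma~\ref{lem:step} over $s$ and using the choice of $T$ and $\iota$, we obtain
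\[
\frac1T\sum_{s=1}^Te_s\le\frac{\Delta_0}{\Delta_0+\Delta_1}+2\zeta+\frac{|\Xi|}{\Delta_1}\;,\qquad\text{where}\quad\Xi=\frac1T\sum_{s=1}^T\Big(\bxi_s\cdot(\w_s-\wstar)+\tfrac12\|\bxi_s\|_2^2\Big)\;.
\]
Since $\nu\lambda\le\zeta$, we have $\Delta_0\le\nu\lambda/(1-\zeta)$. Also $\Delta_1\ge(1-\zeta)\lambda/(1+\lambda)$. Thus $\Delta_0/\Delta_1\le(\nu+\zeta)/(1-\zeta)^2\le\nu+4\zeta$, and~\eqref{eq:nu} gives $\Delta_0/(\Delta_0+\Delta_1)\le\eta+5\zeta$. Consequently, if
\begin{equation}\label{eq:xi}
|\Xi|\le3\zeta\Delta_1\;,
\end{equation}
then some $\w_s$ has error at most $\eta+10\zeta=\eta+\eps/2$, and the output has error at most $\eta+\eps$.

\emph{Rounds and budget.} By~\eqref{eq:nu}, $\lambda=\Omega(\eps\beta^2/(\eta+\gamma))$, which gives the stated bound on $r=T+1$. Since $\beta>2\eps$, the quantities $T$, $W_{\max}$ and $1/\iota$ are all $\poly(1/\gamma,1/\eps)$. Querying $W_s(\x)\x/W_{\max}$ with $Q\ge2W_{\max}/\iota$ gives $\|\bxi_s\|_2\le\iota$, and hence~\eqref{eq:xi}.

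\emph{Running time.} Along a segment between two states, parametrized by $[0,1]$, the second derivative of $G_s$ is at least $-H$, where $H=22/(\kappa\gamma)^2$. If a directional derivative at $P_s$ exceeded $\iota$, a step of length $\iota/H$ would gain more than $\iota^2/(2H)$. So for Step 1 it suffices to maximize $G_s$ within $\iota^2/(2H)$.

For fixed $\w$, the maximization over $m$ is pointwise. Let $z=\w\cdot\x$ and $S=(1-\nu)\sum_{i<s}W_i(\x)$. We must maximize $\log(m^2-z^2)-Sm$ over $m\in[\max(\gamma,|z|+\kappa\gamma),2]$. The maximizer is $(1+\sqrt{1+S^2z^2})/S$ clipped to this interval, or $2$ if $S=0$. We take $m_s$ to be this maximizer, so $m_s(\x)$ and $W_s(\x)$ can be computed recursively from $\w_1,\dots,\w_s$. The maximum value is concave and $O(S+1/(\kappa\gamma))$-Lipschitz in $z$.

What remains is a stochastic concave maximization over the unit ball. Its supergradients are polynomially bounded and can be computed from unlabeled samples. After $n$ steps with gradients bounded by $B$, averaged projected SGD has expected suboptimality $O(B/\sqrt n)$~\cite{NJLS09}. By Markov's inequality, polynomially many steps make all $T$ maximizations succeed with probability $0.99$.

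\emph{Labeled samples.} Fix $\eta\in(0,1/2)$, and let constants depend on $\eta$. Then $\lambda,\Delta_1=\Theta(\eps)$, $W_{\max}=O(\eps/\gamma)$ and $T=\Theta(\log(1/(\gamma\eps))/\eps^2)$. Let $\bc_s$ be an average over $\lceil C'/\gamma^2\rceil$ fresh labeled samples. Given the past, $\bxi_s$ has mean zero and $\E\|\bxi_s\|_2^2=O(\eps^2/C')$. By orthogonality of martingale differences,
\[
\E|\Xi|=O\big(\eps/\sqrt{C'T}+\eps^2/C'\big)=O(\eps^2/\sqrt{C'})\;.
\]
For a large constant $C'$, \eqref{eq:xi} therefore holds with probability $0.99$. By Hoeffding's inequality, the last round succeeds with probability $0.99$ using $O(\log(T)/\eps^2)$ samples. The total is $O(\log(1/(\gamma\eps))/(\gamma^2\eps^2))$. This completes the proof of Theorem~\ref{thm:alg}.
\end{proof}

\section{Omitted Proofs}\label{app:omitted}

\subsection{Proof of Lemma~\ref{lem:hide}}

For $S\subseteq[K]$ and $\ba\in[N]^S$, let $\theta_{S,\ba}=\prod_{i\in S}\theta(i,a_i)$. These functions of $\theta$ are orthonormal, and
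\[
\E_{\alpha,\sigma}[M(\bb)\phi]=\sum_{|S|\ge k}\widehat M(S)\,N^{-|S|}\sum_{\ba\in[N]^S}\theta_{S,\ba}\,\E\big[\sigma_S\phi\;\big|\;\alpha|_S=\ba\big]\;.
\]
The expected squared norm is therefore
\[
\sum_{|S|\ge k}\widehat M(S)^2N^{-|S|}\,\E_\alpha\big\|\E\big[\sigma_S\phi\;\big|\;\alpha|_S\big]\big\|^2
\le4N^{-k}\,\E_\alpha\sum_S\big\|\E[\sigma_S\phi\mid\alpha]\big\|^2\le4N^{-k}\;.
\]
The first inequality uses $|\widehat M(S)|\le2$ and Jensen's inequality. The second uses Parseval's identity in $\sigma$.\qed

\subsection{One Round Suffices under RCN}

The following is essentially known: see~\cite{DanF19} for the noiseless case and~\cite{DGT19} for a convex surrogate under RCN. We include a proof to make the separation self-contained.

\begin{fact}\label{fct:rcn}
Under RCN of rate $\eta$, there is a $(1,2/(\gamma\eps))$-learner with error at most $\eta+\eps$.
\end{fact}

\begin{proof}
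Let $f=\sign(\wstar\cdot\x)$. On the unit ball, consider
\[
\mathcal L(\w)=\beta\,\E[\max(|\w\cdot\x|,\gamma)]-\w\cdot\E[y\x]=\beta\,\E\big[\max(|\w\cdot\x|,\gamma)-f\,\w\cdot\x\big]\;.
\]
Then $\mathcal L(\wstar)=0$ and $\mathcal L(\w)\ge\beta\gamma\pr[\sign(\w\cdot\x)\ne f]=\gamma(\err_D(\w)-\eta)$. The query $\phi(\x)=\x$ determines $\mathcal L$ within $\gamma\eps/2$ everywhere. So a minimizer of the estimate has $\mathcal L(\w)\le\gamma\eps$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ldp}}

We use the rejection sampling simulation of~\cite{KLNRS11}, arranged to preserve rounds. Suppose there are $n$ users and the privacy parameter is $\eps_0=O(1)$. Fix a reference labeled example $e_0$. To simulate a user with randomizer $\mathcal R$, draw a candidate message $o\sim\mathcal R(e_0)$ and accept it with probability
\[
\E_{(\x,y)\sim D}\left[\frac{\pr[\mathcal R(\x,y)=o]}{e^{\eps_0}\pr[\mathcal R(e_0)=o]}\right].
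\]
By privacy the integrand lies in $[0,1]$, so this probability is one SQ. A candidate is accepted with probability $e^{-\eps_0}$, and an accepted candidate is distributed as the user's message.

For every user of a round, draw $B=\lceil e^{\eps_0}\log(20n)\rceil$ candidates, ask all the queries together, and keep the first accepted candidate. With exact answers, the probability that some user has none is at most $1/20$. With budget $Q=20nB$, the probability that the oracle's errors change some decision is at most $nB/Q=1/20$.

An $r$-round protocol as in the corollary thus yields an $(r,Q)$-learner with error at most $0.49$ with probability at least $2/3-1/10$, against every valid oracle. For $d\le1/\gamma^2$ we have $Q\le\gamma^{-a}$ for a constant $a$. The corollary follows from Theorem~\ref{thm:main} with $\delta=\min(\eta,1/200)$.\qed

\end{document}
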